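\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{obs}{{\sc Observation}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}
\newcommand{\Eff}{\textsc{Eff}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ND}{\mathcal{M}_{ND}}
\newcommand{\MND}{\mathcal{M}_{MND}}
\newcommand{\step}[1]{\medskip\noindent{\sc Step #1.}}

\begin{document}
\title{\textbf{Robust Bilateral Trading without Deficits:\\ Two Sharp Asymptotic Comparisons with Posted Prices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The designer of a bilateral trading mechanism knows the marginal distributions of value and cost, but not their joint distribution, and maximizes worst-case gains from trade. Malik (2022) shows that a posted price is optimal if the budget must balance exactly. We ask what the designer can guarantee if she need only avoid an expected deficit under each joint distribution consistent with the marginals. We consider atomless marginals on $[0,1]$ and randomized mechanisms that are dominant strategy incentive compatible and ex-post individually rational. Money kept by the designer counts as part of the gains.

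First, suppose the seller's marginal has a continuous positive density, and the buyer's marginal approaches it smoothly from a direction that leaves gains from trade. Then the best guarantee is asymptotically $1.2277\ldots$ times that of the best posted price. The constant depends neither on the density nor on the direction, and an explicit mechanism attains it. Second, over all marginals for which posted prices guarantee at most $a$, the supremum of the best guarantee is $(2+o(1))\,a\ln(1/a)/\ln\ln(1/a)$ as $a\to0$. Both results are unchanged if deficits are forbidden at every type profile.
\end{abstract}

\section{Introduction}

We study trade between one buyer and one seller who privately know their value and cost. The designer knows the distribution of each type and knows nothing about their dependence. She ranks mechanisms by the expected gains from trade that they guarantee over all joint distributions with the known marginals. Malik (2022) introduced this problem and found that a deterministic posted price solves it, with perfect positive correlation as the worst case.

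That model treats its three constraints differently. Incentive compatibility and participation are required in expectation, under every consistent joint distribution. The budget has to balance exactly at every profile. A platform, however, can keep part of the buyer's payment, and it can offset a loss on one transaction against a profit on another. It is natural to treat the budget like the other two constraints, and to require only that no consistent joint distribution leads to an expected deficit. This gives a correlation-robust counterpart of the second-best problem of Myerson and Satterthwaite (1983). Is the posted price still optimal? If not, how much does it lose?

Our first result concerns marginals that are close to each other. Suppose the cost has a continuous positive density, and the distribution of value is a smooth perturbation of it, of size $\delta$, that leaves gains from trade. As $\delta\to0$, the ratio of the best guarantee to the posted-price guarantee converges to
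\[
\kappa=\frac{\tau^2}{4(\tau-1)}=1.2277\ldots,\qquad\text{where }\tau=3.5128\ldots\text{ solves }\tau-1=2\ln\tau .
\]
The limit is the same for all such densities and perturbations. The mechanism that attains it modifies a uniformly random price. It refuses the least valuable trades, and uses the information rents saved to make moderately valuable trades more likely. It never runs a deficit.

Our second result covers all atomless marginals on $[0,1]$. If posted prices guarantee at most $a$, the designer can guarantee at most $(2+o(1))\,a\ln(1/a)/\ln\ln(1/a)$ as $a\to0$. This is tight, including the constant $2$, and again a mechanism that never runs a deficit attains it. In both results, therefore, the improvement comes from the freedom to keep money. The further freedom to average deficits across profiles adds nothing to the leading term.

Hagerty and Rogerson (1987) and \v{C}opi\v{c} and Ponsat\'i (2016) show that dominant strategies, ex-post participation and exact budget balance lead to random posted prices. Allowing a surplus does not help deterministic mechanisms (Drexl and Kleiner, 2015). Schwartz and Wen (2018) give a randomized mechanism with a surplus that outperforms posted prices. The closest work is Babaioff, Nisan and Shaulker (2026). For a known prior, they show that the advantage of such mechanisms over posted prices is unbounded, and that these mechanisms still secure no constant fraction of the first best. The example in our second theorem is a two-sided version of their chain of rapidly growing intervals. Our contributions relative to that paper are the constant $\kappa$, the exact growth rate of the advantage when the correlation is unknown, and upper bounds that allow deficits at individual profiles.

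Our informational assumption is that of Carroll (2017) and He and Li (2022). Zhang (2022) studies an intermediary who knows only the means and maximizes worst-case profit. The measure in our Lemma~\ref{lem:id} is an unnormalized version of his triangular distribution, with a general boundary. Le, H\"am\"al\"ainen and Barilla (2026) use transport duality to find the smallest ex-post deficit ceiling for efficient trade. We use the same duality for both the objective and the budget.

Section~\ref{model} sets up the model and Section~\ref{results} states the two theorems, which are proved in Section~\ref{proofs}. Section~\ref{worst} gives non-asymptotic bounds and a nearly worst distribution for uniform marginals. Three lemmas are proved in the Appendix.

\section{Model}\label{model}

The buyer's value $v$ and the seller's cost $c$ lie in $[0,1]$, and $\Theta=[0,1]^2$. Their marginal distribution functions $F$ and $G$ are continuous. Let $\mathcal H$ be the set of all joint distributions on $\Theta$ with these marginals. A {\sl mechanism} $(q,t_b,t_s)$ consists of bounded Borel functions on $\Theta$: the probability of trade $q\in[0,1]$, the expected payment $t_b$ of the buyer, and the expected receipt $t_s$ of the seller. The payoffs are $vq-t_b$ and $t_s-cq$.

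\subsection{Incentives, participation and the budget}

\begin{defn}
A mechanism is {\bf dominant strategy incentive compatible (DSIC)} if a truthful report maximizes each trader's payoff for every report of the other. It is {\bf ex-post individually rational (EIR)} if both truthful payoffs are nonnegative on $\Theta$.
\end{defn}

We impose DSIC and EIR throughout.\footnote{Malik (2022) starts from Bayesian incentive compatibility and interim participation under every $H\in\mathcal H$. As her argument exploits, the belief of a single type can be changed without changing atomless marginals. If the interim constraints are required at every type and for every version of the conditional distributions, they are exactly DSIC and EIR.}

\begin{defn}
A mechanism
\begin{itemize}
\item is {\bf budget-balanced (BB)} if $t_b=t_s$ on $\Theta$;
\item has {\bf no deficit (ND)} if $t_b\ge t_s$ on $\Theta$;
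\item has {\bf marginal-consistent no deficit (M-ND)} if $\mathbb E_H[t_b-t_s]\ge0$ for every $H\in\mathcal H$.
\end{itemize}
\end{defn}

\subsection{Classes of mechanisms and the posted-price benchmark}

Let $\mathcal M_{BB}\subseteq\ND\subseteq\MND$ be the DSIC and EIR mechanisms that satisfy these three conditions. The {\sl robust efficiency gain}, or guarantee, of a mechanism is
\[
\Eff(q)=\inf_{H\in\mathcal H}\mathbb E_H[(v-c)q(v,c)],
\]
and $\Eff(\mathcal M)$ is its supremum over a class $\mathcal M$.

Let $v(u)$ and $c(u)$ be the quantile functions of $F$ and $G$. They are strictly increasing. The {\sl comonotone} distribution is the law of $(v(u),c(u))$ for $u$ uniform on $(0,1)$. Every $H\in\mathcal H$ satisfies Fr\'echet's inequality
\begin{equation}\label{frechet}
H\{v>x,\ c<y\}\ge (G(y)-F(x))^+,
\end{equation}
and the comonotone distribution attains equality for all $x,y$. The gain from a posted price $p$ is $\int_p^1\one\{v>z,c<p\}\,dz+\int_0^p\one\{v>p,c<z\}\,dz$. The best posted-price guarantee is therefore
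\begin{equation}\label{A}
A=A(F,G)=\sup_p\int_0^1(v(u)-c(u))\,\one\{c(u)\le p\le v(u)\}\,du .
\end{equation}
This is Proposition 1 of Malik (2022), who also shows that $\Eff(\mathcal M_{BB})=A$. Our proofs use only \eqref{A}.

\section{Comparison results}\label{results}

Let $\tau$ and $\kappa$ be as in the Introduction, and put $\theta=\tau/2$. Then
\begin{equation}\label{const}
\kappa=\frac{\theta^2}{2\ln\tau},\qquad 3<\theta^2<4 .
\end{equation}

\begin{defn}
Take $\ell>0$ and an interval $W=[p_0,p_1]\subseteq[0,1]$ of length $|W|\ge\tau\ell$. The {\bf window mechanism} $(W,\ell)$ trades with probability $\varphi(d)/|W|$, where $d=(\min\{v,p_1\}-\max\{c,p_0\})^+$ and
\[
\varphi(d)=\begin{cases}0& \text{if } d\le \ell,\\ 4\kappa\ell\,(1-\ell/d)&\text{if }\ell\le d\le\tau\ell,\\ d&\text{if } d\ge\tau\ell.\end{cases}
\]
Its payments are
\begin{equation}\label{pay}
t_b=vq(v,c)-\int_0^vq(x,c)\,dx,\qquad t_s=cq(v,c)+\int_c^1q(v,y)\,dy .
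\end{equation}
\end{defn}

A price drawn uniformly from $W$ corresponds to $\varphi(d)=d$. The window mechanism differs from it only when $d<\tau\ell$.

\begin{theorem}\label{thm1}
Let $G$ have a continuous, strictly positive density $g$ on $[0,1]$. Let the buyer's marginal $F_\delta$ have density $f_\delta$. Suppose that $f_\delta\to g$ and $(G-F_\delta)/\delta\to S$ uniformly as $\delta\downarrow0$, and that $S$ is positive somewhere. Let $p^*$ maximize $(S^+)^2/g$, and let $M$ be the maximum. Then
\[
A=(M+o(1))\delta^2,\qquad \Eff(\ND)=(\kappa M+o(1))\delta^2,\qquad \Eff(\MND)=(\kappa M+o(1))\delta^2 .
\]
The window mechanism with $W=[p^*-\sqrt\delta,\,p^*+\sqrt\delta]$ and $\ell=\delta S(p^*)/(2g(p^*))$ belongs to $\ND$ and guarantees $(\kappa M+o(1))\delta^2$.
\end{theorem}

For example, the theorem applies to $F_\delta=(1-\delta)G+\delta F$ whenever $F$ has a bounded density and $F(p)<G(p)$ for some $p$. The second theorem drops both closeness and smoothness.

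\begin{theorem}\label{thm2}
For $\mathcal M=\ND$ and for $\mathcal M=\MND$, as $a\downarrow0$,
\[
\sup_{(F,G):\,A(F,G)\le a}\Eff(\mathcal M)=(2+o(1))\,\frac{a\ln(1/a)}{\ln\ln(1/a)},
\]
where the supremum is over atomless marginals on $[0,1]$.
\end{theorem}

The upper bound needs the budget constraint to hold robustly. Suppose $c$ is uniform on $[0,1-\delta]$ and the designer knows that $v=c+\delta$. The rule $\one\{v\ge c+\delta\}$, with payments \eqref{pay}, then has no expected deficit and yields gains $\delta$, which is of order $\sqrt A$.

\section{Proofs of comparison results}\label{proofs}

We first rewrite the constraints in terms of the allocation. A {\sl rule} is a bounded Borel function $q:\mathbb R^2\to\mathbb R$ that vanishes when $v<0$ or $c>1$. It is {\sl monotone} if it is nondecreasing in $v$ and nonincreasing in $c$. A monotone rule is nonnegative. The {\sl budget surplus} of a rule is
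\begin{equation}\label{r}
r_q(v,c)=(v-c)q(v,c)-\int_{-\infty}^vq(x,c)\,dx-\int_c^\infty q(v,y)\,dy .
\end{equation}
We regard the allocation of a mechanism as a rule by setting $q(v,c)=q(\min\{v,1\},\max\{c,0\})$ for $v\ge0$, $c\le1$. The same relation then holds for $r_q$, which vanishes elsewhere.

By the envelope characterization of Myerson (1981), a DSIC and EIR mechanism has a monotone allocation and satisfies
\[
t_b-t_s\le r_q\le(v-c)^+ .
\]
Conversely, a monotone rule $q\le1$ with payments \eqref{pay} is DSIC and EIR, and has $t_b-t_s=r_q$.

We identify a profile $(v,c)$, $c\le v$, with the interval $[c,v]$. For $I=[y,x]\subseteq[0,1]$ we write $q(I)=q(x,y)$ and $\one_I(v,c)=\one\{v\ge x,\ c\le y\}$. The rule $\one_I$ buys at $y$ and sells at $x$, and \eqref{r} gives the following.

\begin{obs}\label{obs}
The map $q\mapsto r_q$ is linear, and $r_{\one_I}=|I|\,\one_I$.
\end{obs}

Both upper bounds rest on a weighting of profiles under which information rents cancel against gains. Let $\gamma$ be an increasing homeomorphism of $\mathbb R$ with $\gamma(c)>c$, and let $\gamma(B)<T$. Define a measure $\lambda_{B,T}$ by
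\begin{multline}\label{lambda}
\int\psi\,d\lambda_{B,T}=\iint\limits_{c>B,\ \gamma(c)<v<T}\frac{2\psi(v,c)}{(v-c)^3}\,dv\,dc
+\int_B^{\gamma^{-1}(T)}\frac{\psi(T,c)}{(T-c)^2}\,dc\\
+\int_{\gamma(B)}^T\frac{\psi(v,B)}{(v-B)^2}\,dv+\frac{\psi(T,B)}{T-B},
\end{multline}
and let $\omega(v,c)=(\gamma(c)-c)^{-2}+(v-\gamma^{-1}(v))^{-2}$.

\begin{lemma}\label{lem:id}
\begin{enumerate}
\item[(a)] If a rule $q$ is nonnegative, then
\[
\int r_q\,d\lambda_{B,T}\le q(T,B)-\iint_{\gamma(B)<v<\gamma(c)<T}q\,\omega\,dv\,dc .
\]
\item[(b)] If a rule $q$ vanishes on $\{v<\gamma(c)\}$, then $\int r_q\,d\lambda_{B,T}=q(T,B)$.
\item[(c)] The $c$-marginal of $\lambda_{B,T}$ has density $(\gamma(c)-c)^{-2}$ on $(B,\gamma^{-1}(T))$ and an atom $(\gamma(B)-B)^{-1}$ at $B$. The $v$-marginal has density $(v-\gamma^{-1}(v))^{-2}$ on $(\gamma(B),T)$ and an atom $(T-\gamma^{-1}(T))^{-1}$ at $T$. For $B\le p\le\gamma^{-1}(T)$, we have $\lambda_{B,T}\{v\ge\gamma(p),\,c\le p\}=(\gamma(p)-p)^{-1}$.
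\end{enumerate}
\end{lemma}

We also use Kantorovich duality for Borel costs (Kellerer, 1984). For a bounded Borel function $w$ on $\Theta$,
\begin{equation}\label{dual}
\inf_{H\in\mathcal H}\mathbb E_H[w]=\sup\Big\{\int\alpha\,dF-\int\beta\,dG:\ \alpha(v)-\beta(c)\le w(v,c)\text{ on }\Theta\Big\},
\end{equation}
where $\alpha$ and $\beta$ range over bounded Borel functions. For monotone rules, it implies that every guarantee comes from adding up instances of \eqref{frechet}.

\begin{lemma}\label{lem:rho}
For every monotone rule $q$ and every $\epsilon>0$, there is a finite measure $\rho$ on $\{(x,y):0<y\le x<1\}$ such that
\[
\Eff(q)\le\int(G(y)-F(x))\,d\rho+\epsilon\quad\text{and}\quad \rho\{x<v,\ y>c\}\le(v-c)^+q(v,c)\ \text{ on }\Theta .
\]
\end{lemma}

The proofs of Lemmas \ref{lem:id} and \ref{lem:rho} are in the Appendix.

\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{lem:window}
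For any marginals, the window mechanism $(W,\ell)$ belongs to $\ND$, and
\[
\Eff(q)\ge\frac{4\kappa\ell}{|W|}\int_{p_0}^{p_1-\ell}\big(G(y)-F(y+\ell)\big)\,dy .
\]
\end{lemma}

\begin{proof}
The function $\varphi$ is continuous and nondecreasing, and $\varphi(|W|)=|W|$. So $q$ is monotone and at most $1$. Let $\Phi(d)=\int_0^d\varphi$. The two integrals in \eqref{r} are $(\Phi(d)+(v-p_1)^+\varphi(d))/|W|$ and $(\Phi(d)+(p_0-c)^+\varphi(d))/|W|$. Hence
\begin{equation}\label{rphi}
r_q=\big(d\varphi(d)-2\Phi(d)\big)/|W| .
\end{equation}
This formula holds for every nondecreasing $\varphi$ with $\varphi(0)=0$.

For $d\le\ell$ the numerator is zero. For $d=z\ell$ with $1\le z\le\tau$, it equals $4\kappa\ell^2(2\ln z-z+1)$. This is concave in $z$ and vanishes at $1$ and $\tau$, so it is nonnegative. For $d\ge\tau\ell$ the numerator is constant, hence zero. This proves ND.

Next, $d\varphi(d)\ge4\kappa\ell(d-\ell)^+$. There is equality up to $\tau\ell$, and beyond that point the left side has slope $2d\ge2\tau\ell>4\kappa\ell$. Thus
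\[
(v-c)q(v,c)\ge\frac{4\kappa\ell}{|W|}(d-\ell)^+=\frac{4\kappa\ell}{|W|}\int_{p_0}^{p_1-\ell}\one\{v>y+\ell,\ c<y\}\,dy .
\]
Taking expectations and using \eqref{frechet} completes the proof.
\end{proof}

All error terms below are uniform over types and over mechanisms. The function $S$ is continuous and $S(0)=S(1)=0$, so $p^*$ is interior. When $x-y=O(\delta)$,
\begin{equation}\label{local}
G(y)-F_\delta(x)=\delta S(y)-g(y)(x-y)+o(\delta).
\end{equation}

\step{1} We evaluate posted prices and the window mechanism. We have
\[
G(v(u))-G(c(u))=G(v(u))-F_\delta(v(u))=\delta S(v(u))+o(\delta).
\]
So $v(u)-c(u)=O(\delta)$, and $v(u)-c(u)=\delta S(p)/g(p)+o(\delta)$ whenever $c(u)\le p\le v(u)$. The set of such $u$ has measure $(G(p)-F_\delta(p))^+=\delta S(p)^++o(\delta)$. By \eqref{A}, $A=(M+o(1))\delta^2$.

For the window in the theorem, \eqref{local} shows that the integrand in Lemma~\ref{lem:window} is $\delta S(p^*)/2+o(\delta)$. Since $\ell/|W|\to0$, the guarantee is at least $(\kappa M+o(1))\delta^2$. It remains to bound $\Eff(\MND)$ from above.

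\step{2} We choose $\gamma$. Fix $M'\in(M,1.2M)$. Choose a positive Lipschitz function $h$ on $[0,1]$ with
\[
M<gh^2<M',
\]
and extend it continuously to $\mathbb R$ by constants. Then $S\le\sqrt{Mg}<gh$ on $[0,1]$. Let
\[
\gamma(c)=c+\theta\delta h(c),\qquad \Delta=\theta\delta\max h,
\]
and let $h_-(y)$ and $h_+(y)$ be the minimum and maximum of $h$ on $[y-\Delta,y+\Delta]$. For small $\delta$, $\gamma$ is an increasing homeomorphism, and for all $0\le y\le x\le1$,
\begin{equation}\label{hbounds}
G(y)-F_\delta(x)\le g(y)\big(\delta h_-(y)-(x-y)\big)^+,\qquad g(y)h_+(y)^2\le M' .
\end{equation}
The first inequality follows from \eqref{local} and $S<gh$ when $x-y\le\delta h_-(y)$. It extends to larger $x$ because $F_\delta$ is nondecreasing.

\step{3} We construct a consistent distribution with which to test the budget. For a constant $K$, draw $B$ and $T$ independently and uniformly from $[0,K\delta]$ and $[1-K\delta,1]$, and let
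\[
\sigma=2M'\delta^2\,\mathbb E[\lambda_{B,T}].
\]
By Lemma~\ref{lem:id}(c), the $c$-marginal of $\sigma$ has density at most
\[
\frac{2M'}{\theta^2h(c)^2}+\frac{2M'}{K\theta\min h}.
\]
The first term is below $0.8\,g(c)$ by \eqref{const}. Fix $K$ so that the second is below $0.1\min g$. The $v$-marginal obeys the same bound with $h$ evaluated at $\gamma^{-1}(v)=v-O(\delta)$. So, for small $\delta$, the marginal densities of $\sigma$ are at most $g$ and $f_\delta$. Couple the two remaining marginal measures comonotonically, and call the result $\sigma'$. Then $\sigma+\sigma'\in\mathcal H$.

Since $\sigma$ is carried by $\{v>c\}$, the equality case of \eqref{frechet} gives
\[
\sigma'\{c\le p<v\}=\big(G(p)-F_\delta(p)-\sigma\{c\le p<v\}\big)^+ .
\]
Let $P=[K\delta+\Delta,\,1-K\delta-\Delta]$. For $p\in P$, Lemma~\ref{lem:id}(c), $\theta<2$ and \eqref{hbounds} give
\[
\sigma\{c\le p<v\}\ge\frac{2M'\delta}{\theta h(p)}\ge\delta g(p)h(p)\ge G(p)-F_\delta(p).
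\]
The set $[0,1]\setminus P$ has length $O(\delta)$. On it, $G-F_\delta=o(\delta)$ because $S(0)=S(1)=0$. Hence
\[
\int(v-c)^+\,d\sigma'=\int_0^1\sigma'\{c\le p<v\}\,dp=o(\delta^2).
\]

Now take a mechanism in $\MND$, and let $\Omega=\{(v,c):K\delta+\Delta<v<\gamma(c)<1-K\delta\}$. M-ND and Lemma~\ref{lem:id}(a) give
\[
0\le\int r_q\,d\sigma+\int r_q\,d\sigma'\le2M'\delta^2\Big(1-\iint_\Omega q\,\omega\Big)+o(\delta^2).
\]
Therefore
\begin{equation}\label{flux}
\iint_\Omega q\,\omega\,dv\,dc\le1+o(1).
\end{equation}

\step{4} We turn \eqref{flux} into a bound on the guarantee. Take $\rho$ from Lemma~\ref{lem:rho} with $\epsilon=\delta^3$, and split $\int(G(y)-F_\delta(x))\,d\rho$ into three parts.

Pairs with $x-y\ge\delta h_-(y)$ contribute at most zero, by \eqref{hbounds}.

Among the other pairs, those with $y\notin P$ have $[y,x]$ within $O(\delta)$ of an endpoint of $[0,1]$. Their mass is $O(\delta)$ by the second property of $\rho$. Each has $G(y)-F_\delta(x)\le G(y)-F_\delta(y)=o(\delta)$. They contribute at most $o(\delta^2)$.

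For a remaining pair, put $e=\delta h_-(y)$ and $l=x-y<e$. Consider the triangle
\[
D=\{(v,c):v>x,\ c<y,\ v-c<\theta e\}.
\]
On $D$, both $c$ and $\gamma^{-1}(v)$ lie within $\Delta$ of $y$. It follows that $D\subseteq\Omega$, and that $\omega\ge2(\theta\delta h_+(y))^{-2}$ on $D$. Also,
\[
\iint_D\frac{dv\,dc}{v-c}=\int_0^{\theta e}\Big(1-\frac ls\Big)^+ds\ge\int_{e/2}^{\tau e/2}\Big(1-\frac ls\Big)ds=(e-l)\ln\tau,
\]
where the last equality uses $\tau-1=2\ln\tau$. By \eqref{const} and \eqref{hbounds},
\[
\iint_D\frac{\omega}{v-c}\,dv\,dc\ge\frac{e-l}{\kappa\delta^2h_+(y)^2}\ge\frac{G(y)-F_\delta(x)}{\kappa M'\delta^2}.
\]
Integrate with respect to $\rho$ and exchange the order of integration. The remaining pairs contribute at most
\[
\kappa M'\delta^2\iint_{\Omega\cap\{v>c\}}\frac{\rho\{x<v,\ y>c\}}{v-c}\,\omega\,dv\,dc\le\kappa M'\delta^2\iint_\Omega q\,\omega\,dv\,dc .
\]
By \eqref{flux}, $\limsup_{\delta\downarrow0}\Eff(\MND)/\delta^2\le\kappa M'$. Letting $M'\downarrow M$ proves the theorem.\hfill$\blacksquare$

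\subsection{Proof of Theorem \ref{thm2}}

Under a random posted price, the probabilities of trade at disjoint intervals sum to at most one. The next lemma, proved in the Appendix, is the corresponding bound under ND. For $\Gamma\ge1$ and $R>1$, let
\[
N(\Gamma,R)=3+\frac{2\ln\Gamma}{\ln R}+384R .
\]

\begin{lemma}\label{lem:pack}
Let $q\le1$ be a monotone rule with $r_q\ge0$ on $\mathbb R^2$. Let $I_1,\dots,I_n\subseteq[0,1]$ be disjoint closed intervals whose lengths are positive and within a factor $\Gamma$ of each other. Then $\sum_jq(I_j)\le N(\Gamma,R)$ for every $R>1$.
\end{lemma}

To handle deficits, we repair the mechanism on a given family of intervals. Write $\zeta^-=(-\zeta)^+$.

\begin{lemma}\label{lem:repair}
Let $q\le1$ be a monotone rule with $r_q(v,c)\ge\alpha(v)-\beta(c)$ on $\Theta$. Let $I_j=[y_j,x_j]$ be intervals as in Lemma~\ref{lem:pack}, and put $\zeta_j=(\alpha(x_j)-\beta(y_j))/|I_j|$. Then
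\[
\sum_j\zeta_j^+\le1\qquad\text{and}\qquad\sum_jq(I_j)\le N(\Gamma,R)\Big(1+\sum_j\zeta_j^-\Big).
\]
\end{lemma}

\begin{proof}
Number the intervals from left to right. If those contained in $[c,v]$ are $I_i,\dots,I_k$, set $\hat q(v,c)=q(x_k,y_i)$. If there are none, set $\hat q(v,c)=0$, in which case $r_{\hat q}(v,c)=0$ as well. The rule $\hat q$ is monotone, and $\hat q\le q$. In the first case,
\[
r_{\hat q}(v,c)=r_{\hat q}(x_k,y_i)\ge r_q(x_k,y_i)\ge\alpha(x_k)-\beta(y_i)\ge\sum_{j=i}^k\zeta_j|I_j| .
\]
The equality holds because moving from $(x_k,y_i)$ to $(v,c)$ leaves $\hat q$ unchanged and raises the gain and the rents in \eqref{r} equally. The first inequality holds because the two rules agree at $(x_k,y_i)$ and $\hat q$ has smaller rents. The last uses $\alpha(x_j)-\beta(y_{j+1})\le r_q(x_j,y_{j+1})\le0$.

By Observation~\ref{obs}, the rule $\hat q-\sum_j\zeta_j\one_{I_j}$ has nonnegative budget surplus. Apply Lemma~\ref{lem:id}(b) to it with $B=0$, $T=1$ and $\gamma(c)=c+\frac12\min_j|I_j|$. This gives $\sum_j\zeta_j\le\hat q(1,0)\le1$. The same argument for the subfamily with $\zeta_j>0$ proves the first claim.

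The rule $\hat q+\sum_j\zeta_j^-\one_{I_j}$ is monotone and has nonnegative budget surplus. It is at least $q(I_j)$ at $I_j$, and at most $1+\sum_j\zeta_j^-$ everywhere. Dividing it by this bound and applying Lemma~\ref{lem:pack} proves the second claim.
\end{proof}

Let $L=\ln(1/a)$. Steps 1 and 2 prove the upper bound for $\MND$, and Step 3 proves the lower bound for $\ND$. For the upper bound we may assume $A<a$, since replacing $a$ by $a(1+a)$ does not affect the claim.

\step{1} We split the comonotone distribution into families of disjoint intervals. Let $l(u)=v(u)-c(u)$, $U=\{u:l(u)\ge a\}$, and $\Psi(u)=\int_{U\cap(0,u)}l$. For $s\in[0,a)$ and each integer $j\ge0$ with $s+ja<\Psi(1)$, let
\[
u_j=\inf\{u:\Psi(u)>s+ja\},\qquad I_j=[c(u_j),v(u_j)].
\]
The generalized inverse of $\Psi$ carries Lebesgue measure to the measure $l(u)\one\{u\in U\}\,du$. So, for almost every $s$, all the $u_j$ lie in $U$, and for every bounded Borel $\psi$ on $U$,
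\begin{equation}\label{split}
\int_U\psi(u)\,l(u)\,du=\int_0^a\sum_j\psi(u_j)\,ds .
\end{equation}

For each such $s$ the intervals are disjoint. Indeed, suppose $p\in I_j\cap I_k$ with $j<k$. Then $c(u)\le p\le v(u)$ for all $u\in[u_j,u_k]$. By \eqref{A}, $A\ge\Psi(u_k)-\Psi(u_j)\ge a$, a contradiction.

\step{2} Take a mechanism in $\MND$. Applying \eqref{dual} to $r_q$ gives $\alpha$ and $\beta$ with $\alpha(v)-\beta(c)\le r_q(v,c)$ and $\int\alpha\,dF-\int\beta\,dG\ge-a$. For $u\notin U$ we have $\alpha(v(u))-\beta(c(u))\le l(u)^+\le a$. Hence \eqref{split} gives
\[
\int_0^a\sum_j\zeta_j\,ds=\int_U\big(\alpha(v(u))-\beta(c(u))\big)\,du\ge-2a .
\]
By the first claim of Lemma~\ref{lem:repair}, $\int_0^a\sum_j\zeta_j^-\,ds\le3a$.

All lengths $|I_j|$ lie in $[a,1]$. Divide the intervals into $K$ groups so that lengths within a group differ by a factor of at most $\exp(L/K)$. The second claim of Lemma~\ref{lem:repair}, applied to each group, gives
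\[
\sum_jq(I_j)\le N\big(\exp(L/K),R\big)\Big(K+\sum_j\zeta_j^-\Big).
\]
The guarantee is at most the gain under the comonotone distribution, to which $u\notin U$ contributes at most $a$. Using \eqref{split} once more,
\[
\Eff(q)\le a+a\,(K+3)\Big(3+\frac{2L}{K\ln R}+384R\Big).
\]
With $K=\lceil\ln L\rceil$ and $R=L/(\ln L)^3$, the right side is $(2+o(1))\,aL/\ln L$.

\step{3} We construct marginals that attain the bound. Write $b=n\ln n$, and let $n$ be the largest integer with $3ab^n\le1$. Then $n=(1+o(1))L/\ln L$. Take $2n$ intervals $I_j=[y_j,x_j]$, numbered from left to right and separated by gaps of length $\eta/b$, whose lengths are
\[
\eta b^{n-1},\ \dots,\ \eta b,\ \eta,\ \eta,\ \eta b,\ \dots,\ \eta b^{n-1}.
\]
Let $a_0=(\sum_j|I_j|^{-1})^{-1}$, and choose $\eta$ so that $a_0(1+1/b)=a$. For large $n$ we have $\eta\le3a$. The intervals and gaps, with one more gap at each end, have total length at most $\eta b^n\le1$. So they fit in $[0,1]$.

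Both marginals are mixtures with weights $\pi_j=a_0/|I_j|$. Component $j$ of $G$ is uniform on $[y_j-\eta/(3b),\,y_j]$, and component $j$ of $F$ is uniform on $[x_j,\,x_j+\eta/(3b)]$. The comonotone distribution pairs components with the same index, and a posted price serves at most one such pair. Hence $A\le\max_j\pi_j(|I_j|+\eta/b)\le a$.

Let $q_0=\max_j\one_{I_j}$. If $[c,v]$ contains exactly $I_i,\dots,I_k$, then
\[
r_{q_0}(v,c)=x_i-y_k\ge-(k-i)\frac\eta b-\sum_{i<j<k}|I_j| .
\]
If it contains none, then $r_{q_0}(v,c)=0$. Put $I_j'=[y_j,x_{j+1}]$ and $I_j''=[y_{j-1},x_{j+1}]$, and define
\[
q=\frac1{1+4n/b}\Big(q_0+\sum_{j=1}^{2n-1}\frac{\eta/b}{|I_j'|}\,\one_{I_j'}+\sum_{j=2}^{2n-1}\frac{|I_j|}{|I_j''|}\,\one_{I_j''}\Big).
\]
This rule is monotone, and $r_q\ge0$ by Observation~\ref{obs}. Every coefficient in the two sums is at most $1/b$, because $|I_j'|\ge\eta$ and each inner interval has a neighbour $b$ times as long. So $q\le1$, and $q$ defines a mechanism in $\ND$.

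Finally, $(v-c)q_0\ge\sum_j|I_j|\one_{I_j}$, and \eqref{frechet} gives $\mathbb E_H[\one_{I_j}]\ge G(y_j)-F(x_j)=\pi_j$ for every $H\in\mathcal H$. Therefore
\[
\Eff(q)\ge\frac{2na_0}{1+4/\ln n}=(2+o(1))\frac{aL}{\ln L}.
\]
This completes the proof.\hfill$\blacksquare$

\section{Worst distributions}\label{worst}

Under budget balance, a designer who learns that types are comonotone can do no better than her guarantee (Malik, 2022). This fails under ND. We show it for uniform marginals, where our bounds are explicit. A nearly worst distribution makes the gain $v-c$ log-uniform, apart from a correction near the endpoints.

\begin{prop}\label{prop}
Let $0<\delta\le1/3$. Let $G$ be uniform on $[0,1-\delta]$ and $F$ uniform on $[\delta,1]$, so that $A=\delta^2/(1-\delta)$.
\begin{enumerate}
\item[(i)] A window mechanism guarantees at least $\frac{2-3\delta}{2-2\delta}\,\kappa A$.
\item[(ii)] There is $H^*\in\mathcal H$ under which every mechanism in $\ND$ yields at most $\kappa A$.
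\item[(iii)] Under the comonotone distribution, some mechanism in $\ND$ yields $2(1-\delta)A>\kappa A$.
\item[(iv)] Under the comonotone distribution, the traders' total expected payoff is at most $A$ in every mechanism in $\ND$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $m=1/(1-\delta)$. For (i), apply Lemma~\ref{lem:window} with $W=[\delta/2,1-\delta/2]$ and $\ell=\delta/2$. The integrand is $m\delta/2$ on an interval of length $1-3\delta/2$.

For a mechanism in $\ND$ and $z>0$, apply Lemma~\ref{lem:id}(a) with $\gamma(c)=c+z$, and let $B\to-\infty$ and $T\to\infty$. This gives
\begin{equation}\label{strip}
\iint_{v<c+z}q\,dv\,dc\le z^2/2 .
\end{equation}

For (ii), let $\nu$ be the measure on $\mathbb R^2$ with density $m/((v-c)\ln\tau)$ on $\{\delta/2\le v-c\le\theta\delta\}$. Both of its marginals are $m$ times Lebesgue measure. Given $c$, the gap $s=v-c$ is log-uniform with mean $\delta$. Consider
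\begin{gather*}
E_1=\{v\ge\delta,\ c<0\},\qquad E_2=\{v<\delta,\ c\ge0\},\\
E_3=\{v>1,\ c\le1-\delta\},\qquad E_4=\{v\le1,\ c>1-\delta\}.
\end{gather*}
Each has mass $m\mathbb E(s-\delta)^+=m\mathbb E(\delta-s)^+$. To form $H^*$, keep $\nu$ on $[\delta,1]\times[0,1-\delta]$, match the values in $E_1$ with the costs in $E_2$, and match the costs in $E_3$ with the values in $E_4$. Then $H^*\in\mathcal H$. The new pairs arise from $E_1$ by raising the cost and from $E_3$ by lowering the value. Neither change raises $(v-c)^+q$. By \eqref{strip} and \eqref{const},
\[
\mathbb E_{H^*}[(v-c)q]\le\int(v-c)q\,d\nu\le\frac{m\theta^2\delta^2}{2\ln\tau}=\kappa A .
\]

For (iii), take $W=[0,1]$ and replace $\varphi(d)$ by $\max\{d,2\delta\}\one\{d\ge\delta\}$. By \eqref{rphi}, $r_q=2\delta(2\delta-d)$ for $\delta\le d\le2\delta$, and $r_q=0$ otherwise. When $v=c+\delta$, trade has probability $2\delta$, so the gain is $2\delta^2$.

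For (iv), ND and EIR force both payoffs to be zero when $v=0$ or $c=1$. The payoffs are therefore the two integrals in \eqref{r}. Their expected sum along $v=c+\delta$ is at most $2m\iint_{v<c+\delta}q$, which is at most $A$ by \eqref{strip}.
\end{proof}

For $\delta=0.1$, the best guarantee in $\ND$ thus lies between $1.159A$ and $1.228A$. Part (iv) shows that, in this example, the improvement depends on counting the designer's receipts among the gains from trade.

\section{Concluding remarks}

The robust optimality of a posted price depends on requiring the designer to pass on every payment. Once she need only avoid an expected deficit under each consistent distribution, she can guarantee about $22.8\%$ more in the limit of close smooth marginals. For general marginals, the largest advantage grows like $2\ln(1/a)/\ln\ln(1/a)$ as the bound $a$ on the posted-price guarantee tends to zero.

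Both theorems are asymptotic. We have not found an exactly optimal mechanism for a given pair of marginals, and we have not characterized the pairs for which a posted price remains optimal. It also remains open how far $\Eff(\MND)$ can exceed $\Eff(\ND)$ for the same marginals.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Babaioff, M., N. Nisan and A. Shaulker (2026): ``The Power and Limits of Money Burning in Bilateral Trade,'' arXiv:2611.05505.
\item Carroll, G. (2017): ``Robustness and Separation in Multidimensional Screening,'' \emph{Econometrica}, 85, 453--488.
\item \v{C}opi\v{c}, J. and C. Ponsat\'i (2016): ``Optimal Robust Bilateral Trade: Risk Neutrality,'' \emph{Journal of Economic Theory}, 163, 276--287.
\item Drexl, M. and A. Kleiner (2015): ``Optimal Private Good Allocation: The Case for a Balanced Budget,'' \emph{Games and Economic Behavior}, 94, 169--181.
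\item Hagerty, K. and W. Rogerson (1987): ``Robust Trading Mechanisms,'' \emph{Journal of Economic Theory}, 42, 94--107.
\item He, W. and J. Li (2022): ``Correlation-Robust Auction Design,'' \emph{Journal of Economic Theory}, 200, 105403.
\item Kellerer, H. G. (1984): ``Duality Theorems for Marginal Problems,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 67, 399--432.
\item Le, T., S. H\"am\"al\"ainen and C. Barilla (2026): ``The Fiscal Limits of Efficient Trade,'' arXiv:2610.34460.
\item Malik, K. (2022): ``Optimal Robust Mechanism in Bilateral Trading,'' arXiv:2212.14367.
\item Myerson, R. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\item Myerson, R. and M. Satterthwaite (1983): ``Efficient Mechanisms for Bilateral Trading,'' \emph{Journal of Economic Theory}, 29, 265--281.
\item Schwartz, J. and Q. Wen (2018): ``Robust Trading Mechanisms with Budget Surplus and Partial Trade,'' \emph{Economic Theory Bulletin}, 6, 201--208.
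\item Zhang, W. (2022): ``Random Double Auction: A Robust Bilateral Trading Mechanism,'' arXiv:2105.05427.
\end{list}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:id}}

Write $\lambda=\lambda_{B,T}$ and fix $x\in[B,T]$. By \eqref{lambda}, the restriction of $\lambda$ to $\{v\ge x\}$ has a $c$-marginal with density
\[
\int_{\max\{x,\gamma(c)\}}^T\frac{2\,dv}{(v-c)^3}+\frac1{(T-c)^2}=\frac1{(\max\{x,\gamma(c)\}-c)^2}
\]
on $(B,\gamma^{-1}(T))$, and an atom $(\max\{x,\gamma(B)\}-B)^{-1}$ at $B$. Taking $x=B$ gives the $c$-marginal in (c), and the $v$-marginal is symmetric. Taking $x=\gamma(p)$ and integrating over $c\le p$ gives the last claim in (c).

By Fubini's theorem, the same computation and its mirror image give
\begin{align*}
\int\Big(\int_B^vq(x,c)\,dx\Big)d\lambda&=\int_B^{\gamma^{-1}(T)}\!\!\int_B^T\frac{q(v,c)\,dv\,dc}{(\max\{v,\gamma(c)\}-c)^2}+\int_B^T\frac{q(v,B)\,dv}{\max\{v,\gamma(B)\}-B},\\
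\int\Big(\int_c^Tq(v,y)\,dy\Big)d\lambda&=\int_{\gamma(B)}^T\int_B^T\frac{q(v,c)\,dc\,dv}{(v-\min\{c,\gamma^{-1}(v)\})^2}+\int_B^T\frac{q(T,c)\,dc}{T-\min\{c,\gamma^{-1}(T)\}}.
\end{align*}
Subtract both from $\int(v-c)q\,d\lambda$. On $\{v\ge\gamma(c)\}$ the area terms cancel, and so do the terms on the edges $c=B$ and $v=T$. What remains is $q(T,B)$, minus integrals of $q$ with nonnegative weights over parts of $\{v<\gamma(c)\}$. On $\{\gamma(B)<v<\gamma(c)<T\}$ the weight is $\omega$.

If $q\ge0$, the rents in \eqref{r} are at least the truncated rents used here, and (a) follows. If $q$ vanishes on $\{v<\gamma(c)\}$, the truncation changes nothing and the remaining integrals are zero. This gives (b).\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:rho}}

Let $w=(v-c)^+q$. By \eqref{dual}, there are bounded $\alpha$ and $\beta$ with $\alpha(v)-\beta(c)\le w(v,c)$ and $\Eff(q)\le\int\alpha\,dF-\int\beta\,dG+\epsilon$. Since $w$ is monotone, both inequalities survive if we replace $\alpha(v)$ by $\sup_{v'\le v}\alpha(v')$ and $\beta(c)$ by $\inf_{c'\ge c}\beta(c')$. We may thus take both functions to be nondecreasing.

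For $s\in\mathbb R$, let $x_s=\inf\{v:\alpha(v)>s\}$ and $y_s=\sup\{c:\beta(c)\le s\}$, with $\inf\emptyset=1$ and $\sup\emptyset=0$. The marginals are atomless, so the events $\alpha(v)>s$ and $\beta(c)>s$ have probabilities $1-F(x_s)$ and $1-G(y_s)$. Hence
\[
\int\alpha\,dF-\int\beta\,dG=\int_{\mathbb R}\big(G(y_s)-F(x_s)\big)\,ds .
\]
Let $\rho$ be the image under $s\mapsto(x_s,y_s)$ of Lebesgue measure on the bounded set $\{s:G(y_s)>F(x_s)\}$. It has the first required property, and it is carried by $\{y>0,\ x<1\}$.

If $x_s<v$ and $y_s>c$, then $\beta(c)\le s<\alpha(v)$. So $\rho\{x<v,\ y>c\}\le(\alpha(v)-\beta(c))^+\le w(v,c)$. Taking $v=c$ rational shows that $\rho\{x<y\}=0$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:pack}}

\step{1} We associate with $q$ a measure of mass at most one. Since $q\ge0$ and $r_q\ge0$, $q$ vanishes on $\{v<c\}$. Let $\eta=\min_j|I_j|/(2R)$ and $\tilde q(v,c)=q(v-\eta,c+\eta)$. Then
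\[
r_{\tilde q}(v,c)=r_q(v-\eta,c+\eta)+2\eta\,\tilde q(v,c)\ge0,
\]
and both $\tilde q$ and $r_{\tilde q}$ vanish on $\{v<c+2\eta\}$. Lemma~\ref{lem:id}(b) with $\gamma(c)=c+\eta$ gives
\begin{equation}\label{inv}
\tilde q(T,B)=\int r_{\tilde q}\,d\lambda_{B,T}\qquad\text{whenever }T>B+\eta .
\end{equation}
Let $\mu$ be the measure on intervals $J=[c,v]$ with density $2r_{\tilde q}(v,c)/(v-c)^3$. Letting $B\to-\infty$ and $T\to\infty$ in \eqref{inv} shows that $\mu$ has mass at most $1$.

\step{2} We bound each $q(I_j)$ in terms of $\mu$. Let $I=[y,x]$ be one of the intervals, let $l=x-y$, and write $3I=[y-l,x+l]$. For $\xi\in[0,1]$, put
\[
s=\tfrac12lR^{-\xi},\qquad s'=\tfrac12lR^{\xi-1},\qquad I^\xi=[y-2s',\,x+2s]\subseteq3I .
\]
Both $s$ and $s'$ are at least $l/(2R)\ge\eta$, and $ss'=l^2/(4R)$. For $T\in[x+s,x+2s]$ and $B\in[y-2s',y-s']$, monotonicity gives $q(I)\le\tilde q(T,B)$.

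Average \eqref{inv} uniformly over these $T$ and $B$. The four terms of \eqref{lambda} give
\[
q(I)\le\int_{J\subseteq I^\xi}\Big(1+\frac{|J|}{2s}+\frac{|J|}{2s'}+\frac{|J|^2}{2ss'}\Big)d\mu(J).
\]
As $|J|\le3l$, the last three terms add up to at most $8R|J|/l$. Taking $\xi$ uniform on $[0,1]$, we obtain
\begin{equation}\label{onebound}
q(I)\le\int\Big(\Pr[J\subseteq I^\xi]+8R\,\frac{|J|}{|I|}\,\one\{J\subseteq3I\}\Big)d\mu(J).
\end{equation}

\step{3} We sum the integrand over the family. Fix $J$ and a point $p\in J$.

At most one interval contains $p$. An interval $I$ at distance $z>0$ from $p$ has
\[
\Pr[J\subseteq I^\xi]\le\Pr[p\in I^\xi]\le\frac{(\ln(|I|/z))^+}{\ln R}.
\]
List, from left to right, the intervals to the right of $p$ for which this bound is positive. Let their lengths be $l_1,\dots,l_k$ and their distances from $p$ be $z_1,\dots,z_k$. Disjointness gives $z_i\ge l_{i-1}$. Their probabilities therefore sum to at most
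\[
1+\sum_{i=2}^k\frac{\ln(l_i/l_{i-1})}{\ln R}\le1+\frac{\ln\Gamma}{\ln R}.
\]
The same holds to the left of $p$. Hence $\sum_j\Pr[J\subseteq I_j^\xi]\le3+2\ln\Gamma/\ln R$.

If $J\subseteq3I$, then $|I|\ge|J|/3$. Those intervals with $J\subseteq3I$ and $t\le|I|<2t$ lie in $[p-4t,p+4t]$, so there are at most $8$ of them. Summing over $t=2^i|J|/3$, $i\ge0$, gives
\[
\sum_j\frac{|J|}{|I_j|}\,\one\{J\subseteq3I_j\}\le\sum_{i\ge0}24\cdot2^{-i}=48 .
\]
Thus the integrands in \eqref{onebound} sum to at most $N(\Gamma,R)$ for every $J$. Since $\mu$ has mass at most $1$, the lemma follows.\hfill$\blacksquare$

\end{document}
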